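# A Short Derivation of the $D$-Optimal Designs for Poisson Count Data with Gamma Block Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poisson-Gamma model describes counts that share a random block effect. M. Schmidt and Schwabe (2018) found its $D$-optimal design for multiple regression with any number of covariates. We give a short elementary proof of their theorem, including the uniqueness of the design and of the root that determines it. When a design is reweighted by the Poisson mean, the criterion splits into two factors. A single design supported on a vertex and the adjacent edges improves both factors at once, which leaves a maximization in two real variables. No equivalence theorem is needed. The same argument gives the $D_s$-optimal design for the slopes.

## 1 Introduction

Counts observed on the same individual or group tend to be correlated. The Poisson-Gamma model accounts for this by multiplying their Poisson means by a common Gamma distributed factor. The information matrix is then no longer linear in the design, which complicates the search for optimal designs. It also depends on the parameters, so optimality is understood locally, at a fixed parameter value.

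Russell et al. (2009) obtained the $D$-optimal design for multiple Poisson regression without block effects from an equivalence theorem. For a wider class of models, D. Schmidt and Schwabe (2017) showed that the optimal support points lie on the edges of a polyhedral design region. M. Schmidt and Schwabe (2018, Theorem 4.4) solved the problem with Gamma block effects. Their proof, the only one we know of, combines this edge reduction with a matrix concavity property and an equivalence theorem for random effects models.

We instead replace a given design by a better one with matching moments, an idea going back to de la Garza (1954). For Poisson regression with one covariate, the resulting reduction to two points is known from Liski et al. (2002); see also Khuri et al. (2006, Section 4.2) and Yang (2010). For several covariates, Huang et al. (2020) gave an essentially complete class for binary responses with nonnegative covariates, and Dette et al. (2020) studied admissibility in general. The step that shortens the present proof is the determinant bound (4.4), which handles any number of covariates through two scalar moments.

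Section 2 describes the model, and Section 3 factorizes the optimality criterion. Section 4 contains the theorem and the steps leading to it, and Section 5 compares the two proofs. Most proofs are given in the appendix. None of them relies on a result from the works cited above.

## 2 The Poisson-Gamma model

Let $k\ge1$ be the number of covariates and let $p=k+1$. For $x\in\mathbb R^k$ and $\beta=(\beta_0,\ldots,\beta_k)^\top$ put
$$f(x)=(1,x^\top)^\top,\qquad \lambda(x)=\exp\bigl(f(x)^\top\beta\bigr).$$
A statistical unit is observed at $m$ settings $x_1,\ldots,x_m$. Its block effect $\Theta$ is Gamma distributed with known shape $a>0$ and known rate $b>0$. Given $\Theta=\theta$, the responses $Y_1,\ldots,Y_m$ are independent Poisson variables with means $\theta\lambda(x_j)$.

We write $e_0=(1,0,\ldots,0)^\top\in\mathbb R^p$. The unit vectors of $\mathbb R^k$ are $e_1,\ldots,e_k$, and $\mathbf 1$ is their sum. The following formula of M. Schmidt and Schwabe (2018) defines the design problem. Its derivation is included for completeness.

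**Lemma 2.1.** *With $I_{\rm Po}=\sum_{j=1}^m\lambda(x_j)f(x_j)f(x_j)^\top$, the Fisher information of one unit for $\beta$ equals*
$$\frac ab\left(I_{\rm Po}-\frac{I_{\rm Po}e_0e_0^\top I_{\rm Po}}{e_0^\top I_{\rm Po}e_0+b}\right).$$

## 3 Designs and a factorization of the criterion

A design $\xi$ assigns positive weights $w_1,\ldots,w_l$ with sum one to distinct settings $x_1,\ldots,x_l$. Its information matrix in the Poisson model is $M_{\rm Po}=M_{\rm Po}(\xi)=\sum_jw_j\lambda(x_j)f(x_j)f(x_j)^\top$. Putting $I_{\rm Po}=mM_{\rm Po}$ in Lemma 2.1 and dividing by $m$ gives its information matrix in the Poisson-Gamma model:
$$M=M(\xi)=\frac ab\left(M_{\rm Po}-\frac{M_{\rm Po}e_0e_0^\top M_{\rm Po}}{e_0^\top M_{\rm Po}e_0+b/m}\right).\tag{3.1}$$

A design is $D$-optimal if it maximizes $\det M$. It is $D_s$-optimal for the slopes $\beta_1,\ldots,\beta_k$ if it maximizes $\det M/(e_0^\top Me_0)$, the determinant of the information matrix for the slopes. In the Poisson model, $M_{\rm Po}$ takes the place of $M$.

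Throughout, the design region is $\mathscr X=[u_1,v_1]\times\cdots\times[u_k,v_k]$, and $\beta_i\ne0$ for $i=1,\ldots,k$. Let $d$ be the vertex at which $\lambda$ is largest, so that $d_i=v_i$ if $\beta_i>0$ and $d_i=u_i$ if $\beta_i<0$. We use canonical coordinates (cf. Ford et al., 1992; Russell et al., 2009):
$$t(x)=\operatorname{Diag}(\beta_1,\ldots,\beta_k)(d-x),\qquad s(x)=\mathbf 1^\top t(x).$$
Then $\lambda(x)=\lambda(d)e^{-s(x)}$. As in the original proof, we optimize over the orthant
$$\mathscr X_{\rm ext}=\{x:t(x)\in[0,\infty)^k\}\supseteq\mathscr X.$$

For a design $\xi$ on $\mathscr X_{\rm ext}$, define a number $\mu$, a random vector $T$ and its coordinate sum $S$ by
$$\mu=\sum_jw_je^{-s(x_j)},\qquad P\bigl(T=t(x_j)\bigr)=\frac{w_je^{-s(x_j)}}{\mu},\qquad S=\mathbf 1^\top T.\tag{3.2}$$
The design is recovered from the distribution of $T$ through
$$\mu=\frac1{E(e^S)},\qquad w_j=\mu\,e^{s(x_j)}P\bigl(T=t(x_j)\bigr).\tag{3.3}$$
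Thus designs on $\mathscr X_{\rm ext}$ correspond one-to-one to distributions with finite support in $[0,\infty)^k$. For $\rho\ge0$ put
$$\Psi_\rho(\xi)=\frac{\mu^p}{\rho+\mu}\cdot\det\operatorname{Cov}(T).\tag{3.4}$$

**Lemma 3.1.** *Up to positive factors that do not depend on the design:*

*(i) $\det M_{\rm Po}$ equals $\mu^p\det\operatorname{Cov}(T)$;*

*(ii) $\det M$ equals $\Psi_\rho(\xi)$ with $\rho=b/(m\lambda(d))$;*

*(iii) the $D_s$-criterion for the slopes equals $\Psi_0(\xi)$ in both models.*

The first factor in (3.4) is $\mu^k\cdot\mu/(\rho+\mu)$, which is strictly increasing in $\mu$. By (3.3), a good design therefore makes $E(e^S)$ small and $\det\operatorname{Cov}(T)$ large.

## 4 $D$-optimal designs

For $\rho\ge0$ and $z>0$ define
$$R(z)=\frac{\rho+1}{\rho+e^{-z}},\qquad w_p^*(z)=\frac2{p+\sqrt{(p-2)^2+4kR(z)}},\qquad w_1^*(z)=\frac{1-w_p^*(z)}k.\tag{4.1}$$
Since $R(z)>1$, we have $0<w_p^*(z)<1/p$. For $\rho=b/(m\lambda(d))$ these are the weights of M. Schmidt and Schwabe (2018), because then $R(z)=\bigl(1+\frac mb\lambda(d)\bigr)/\bigl(1+\frac mb\lambda(d)e^{-z}\bigr)$.

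**Theorem 4.1** (M. Schmidt and Schwabe, 2018, Theorem 4.4). *Let $\rho=b/(m\lambda(d))$. Exactly one $z=z^*>0$ satisfies*
$$m\lambda(d)\bigl(kw_1^*(z)e^{-z}+w_p^*(z)\bigr)\bigl(zkw_1^*(z)-2\bigr)+b\bigl(zpw_1^*(z)-2\bigr)=0.\tag{4.2}$$
*If $z^*\le\min_i|\beta_i|(v_i-u_i)$, then*
$$\xi^*=\begin{Bmatrix}d-(z^*/\beta_1)e_1&\cdots&d-(z^*/\beta_k)e_k&d\\ w_1^*(z^*)&\cdots&w_1^*(z^*)&w_p^*(z^*)\end{Bmatrix}\tag{4.3}$$
*is the unique $D$-optimal design on $\mathscr X$.*

The proof has two steps. The first shows that both factors of (3.4) can be improved together.

**Lemma 4.2.** *Let $T$ take finitely many values in $[0,\infty)^k$ and have a regular covariance matrix. Put*
$$S=\mathbf 1^\top T,\qquad z=\frac{E(S^2)}{E(S)},\qquad q=\frac{E(S)^2}{E(S^2)}.$$
*Then $z>0$, $0<q<1$, and*
$$\det\operatorname{Cov}(T)\le(1-q)\left(\frac{qz^2}k\right)^k,\tag{4.4}$$
$$E(e^S)\ge1-q+qe^z.\tag{4.5}$$
*Both bounds are attained simultaneously if and only if $T$ has the distribution $\nu_{q,z}$ with mass $1-q$ at $0$ and mass $q/k$ at each of $ze_1,\ldots,ze_k$.*

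For $0<w<1$ and $z>0$, let the *star design* $\xi_{w,z}$ have weight $w$ at $d$ and weight $(1-w)/k$ at each point $d-(z/\beta_i)e_i$. Under (3.2), it corresponds to $\nu_{q,z}$, where
$$\mu=w+(1-w)e^{-z},\qquad 1-q=\frac w\mu,\qquad q=\frac{(1-w)e^{-z}}\mu.\tag{4.6}$$
Conversely, by (3.3), every $\nu_{q,z}$ corresponds to a star design.

**Corollary 4.3.** *Let $\rho\ge0$. If a design $\xi$ on $\mathscr X_{\rm ext}$ is not a star design, then some star design has a strictly larger value of $\Psi_\rho$.*

**Proof:** Star designs have $\Psi_\rho>0$, so we may assume that $\operatorname{Cov}(T)$ is regular. Take $q$ and $z$ from Lemma 4.2 and pass to the star design corresponding to $\nu_{q,z}$. By that lemma, neither $\det\operatorname{Cov}(T)$ nor $\mu=1/E(e^S)$ decreases, and at least one of them increases strictly. Hence (3.4) increases strictly. ∎

The second step finds the best star design.

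**Lemma 4.4.** *Let $\rho\ge0$ and $\mu^*(z)=w_p^*(z)+(1-w_p^*(z))e^{-z}$. The function*
$$H(z)=\frac{2k}z-\bigl(1-w_p^*(z)\bigr)\left(k+\frac\rho{\rho+\mu^*(z)}\right)\tag{4.7}$$
*is strictly decreasing on $(0,\infty)$ and has exactly one zero $z^*$. The pair $(w_p^*(z^*),z^*)$ is the unique maximizer of $\Psi_\rho(\xi_{w,z})$ over $0<w<1$, $z>0$.*

Equation (4.2) is a rearrangement of $H(z)=0$, and Theorem 4.1 follows. Since $\rho=0$ is allowed in both steps, the $D_s$-optimal design is obtained without passing to a limit.

**Theorem 4.5** (M. Schmidt and Schwabe, 2018, Theorem 4.5 and Remark 4.7). *Take $\rho=0$ in (4.1), so that $R(z)=e^z$. Exactly one $z=z^*>0$ satisfies $z(1-w_p^*(z))=2$. If $z^*\le\min_i|\beta_i|(v_i-u_i)$, then (4.3) is the unique $D_s$-optimal design for the slopes on $\mathscr X$, in both the Poisson and the Poisson-Gamma model.*

**Remark 4.6.** The proof of Corollary 4.3 applies equally to $\mu^p\det\operatorname{Cov}(T)$, the $D$-criterion of the Poisson model. On star designs this criterion equals $w\bigl((1-w)z^2e^{-z}/k\bigr)^k$, which is largest at $w=1/p$ and $z=2$. This recovers the design of Russell et al. (2009).

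## 5 Discussion

The original proof verifies a candidate design. It draws on the concavity of $\xi\mapsto M(\xi)$ in the Loewner order, an equivalence theorem for this nonlinear information matrix, and the reduction to the edges. It then inverts the design matrix, evaluates the sensitivity function with the help of an identity for the optimal weights, and counts extrema on each edge. The root of (4.2) is shown to be unique indirectly, by mixing two optimal designs.

None of these steps occurs here. The number of support points, their position on the edges, their common canonical distance from the vertex and the equality of their weights all come from Lemma 4.2. That lemma applies the arithmetic-geometric mean, Cauchy-Schwarz and Jensen inequalities once each. The root is unique because $H$ is monotone.

Like the original theorem, Theorem 4.1 makes no statement about rectangles too small to contain (4.3).

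## A Appendix

**Proof of Lemma 2.1:** Put $\Lambda=\sum_j\lambda(x_j)$ and $y_+=\sum_jy_j$. Up to factors free of $\beta$, the likelihood is
$$\prod_j\lambda(x_j)^{y_j}\int_0^\infty\theta^{a+y_+-1}e^{-(b+\Lambda)\theta}\,d\theta\ \propto\ (b+\Lambda)^{-(a+y_+)}\prod_j\lambda(x_j)^{y_j}.$$
Since $\ln\lambda(x_j)$ is linear in $\beta$, the negative Hessian of the log-likelihood is
$$\frac{a+y_+}{b+\Lambda}\left(\nabla^2\Lambda-\frac{\nabla\Lambda\,\nabla\Lambda^\top}{b+\Lambda}\right).$$
Now take expectations and insert $E(a+Y_+)=\frac ab(b+\Lambda)$, $\nabla^2\Lambda=I_{\rm Po}$, $\nabla\Lambda=I_{\rm Po}e_0$ and $\Lambda=e_0^\top I_{\rm Po}e_0$. ∎

**Proof of Lemma 3.1:** Let $X$ be the random vector with $X_i=d_i-T_i/\beta_i$. By (3.2),
$$M_{\rm Po}=\lambda(d)\mu\,E\bigl(f(X)f(X)^\top\bigr).$$
The expectation has upper left entry $1$, with Schur complement $\operatorname{Cov}(X)$. Hence
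$$e_0^\top M_{\rm Po}e_0=\lambda(d)\mu,\qquad\det M_{\rm Po}=\frac{\lambda(d)^p}{\beta_1^2\cdots\beta_k^2}\,\mu^p\det\operatorname{Cov}(T).$$
This proves (i), and also (iii) for the Poisson model.

With $b/m=\lambda(d)\rho$, formula (3.1) reads
$$M=\frac ab\left(I-\frac{M_{\rm Po}e_0e_0^\top}{\lambda(d)(\rho+\mu)}\right)M_{\rm Po}.$$
Using $\det(I-uv^\top)=1-v^\top u$ for the determinant, and reading off the upper left entry, we get
$$\det M=\Bigl(\frac ab\Bigr)^p\frac\rho{\rho+\mu}\det M_{\rm Po},\qquad e_0^\top Me_0=\frac ab\,\frac\rho{\rho+\mu}\,e_0^\top M_{\rm Po}e_0.$$
The first identity, which is Theorem 4.1 of M. Schmidt and Schwabe (2018), gives (ii). The quotient of the two gives (iii) for the Poisson-Gamma model. ∎

**Proof of Lemma 4.2:** We have $S\ge0$ and $\operatorname{Var}(S)=\mathbf 1^\top\operatorname{Cov}(T)\mathbf 1>0$. Hence $z>0$ and $0<q<1$, and by definition $E(S)=qz$ and $E(S^2)=qz^2$.

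Put $g=E(T)$ and $Q=E(TT^\top)$. The matrix $Q$ is positive definite, and
$$\det\operatorname{Cov}(T)=\det(Q-gg^\top)=\det Q\cdot(1-g^\top Q^{-1}g).$$
Since the $T_i$ are nonnegative, $\sum_iT_i^2\le S^2$. The arithmetic-geometric mean inequality for the eigenvalues of $Q$ therefore gives
$$\det Q\le\left(\frac{\operatorname{tr}Q}k\right)^k\le\left(\frac{E(S^2)}k\right)^k=\left(\frac{qz^2}k\right)^k.\tag{A.1}$$
The Cauchy-Schwarz inequality gives
$$g^\top Q^{-1}g\ge\frac{(\mathbf 1^\top g)^2}{\mathbf 1^\top Q\mathbf 1}=\frac{E(S)^2}{E(S^2)}=q.$$
Together these prove (4.4).

The function $h(s)=\int_0^1e^{su}\,du$ is strictly convex and satisfies $sh(s)=e^s-1$. The numbers $sP(S=s)/E(S)$ form a probability distribution on the positive values of $S$, with mean $z$. Jensen's inequality for this distribution yields
$$E(e^S)-1=E\bigl(Sh(S)\bigr)\ge E(S)\,h(z)=q(e^z-1),\tag{A.2}$$
which is (4.5).

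Under $\nu_{q,z}$ we have $g=(qz/k)\mathbf 1$, $Q=(qz^2/k)I$ and $S\in\{0,z\}$, so all these inequalities are equalities.

Conversely, suppose that both bounds are attained. Equality in (A.2) forces $S\in\{0,z\}$. Equality in the second step of (A.1) forces $T$ to have at most one nonzero coordinate. Thus $T\in\{0,ze_1,\ldots,ze_k\}$, and $Q$ is diagonal with entries $z^2P(T=ze_i)$. Equality in the first step of (A.1) makes these entries equal. Their sum is $qz^2$, so $T$ has the distribution $\nu_{q,z}$. ∎

**Proof of Lemma 4.4:** By (4.6) and the case of equality in (4.4),
$$\Psi_\rho(\xi_{w,z})=\frac w{\rho+\mu}\left(\frac{(1-w)z^2e^{-z}}k\right)^k,\qquad\mu=e^{-z}+w(1-e^{-z}).$$
The logarithm $G(w,z)$ of this expression has the partial derivatives
$$G_w=\frac1w-\frac k{1-w}-\frac{1-e^{-z}}{\rho+\mu},\qquad G_z=\frac{2k}z-k+\frac{(1-w)e^{-z}}{\rho+\mu}.\tag{A.3}$$

First fix $z$ and write $R=R(z)>1$. We have $1-e^{-z}=(\rho+e^{-z})(R-1)$ and $\rho+\mu=(\rho+e^{-z})(1+(R-1)w)$. Therefore
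$$G_w=\frac1{w\bigl(1+(R-1)w\bigr)}-\frac k{1-w}.$$
This decreases strictly from $+\infty$ to $-\infty$ on $(0,1)$. So $G(\cdot,z)$ has its unique maximum at the positive root of $k(R-1)w^2+pw-1=0$. That root is
$$\frac{2}{p+\sqrt{p^2+4k(R-1)}}=w_p^*(z),$$
because $p^2-4k=(p-2)^2$.

Next, (A.3) gives the identity
$$G_z-w(1-w)G_w=\frac{2k}z-p(1-w)+\frac{(1-w)\mu}{\rho+\mu}=\frac{2k}z-(1-w)\left(k+\frac\rho{\rho+\mu}\right).$$
Since $G_w=0$ at $w=w_p^*(z)$, the chain rule shows that
$$\frac d{dz}\,G\bigl(w_p^*(z),z\bigr)=H(z).$$

As $z$ grows, $R(z)$ increases. Hence $1-w_p^*(z)$ increases, and $\mu^*(z)=1-(1-w_p^*(z))(1-e^{-z})$ decreases. The term subtracted in (4.7) is therefore increasing. It lies between $k/2$ and $p$, because $0<w_p^*(z)<1/2$.

Consequently $H$ is continuous and strictly decreasing, positive for small $z$ and negative for large $z$. It has exactly one zero $z^*$, and this is the unique maximizer of $G(w_p^*(z),z)$. ∎

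**Proof of Theorems 4.1 and 4.5:** Let $\rho\ge0$ and let $z^*$ be the zero of $H$. By Corollary 4.3 and Lemma 4.4, the design (4.3) is the unique maximizer of $\Psi_\rho$ among all designs on $\mathscr X_{\rm ext}$. If $z^*\le\min_i|\beta_i|(v_i-u_i)$, its support lies in $\mathscr X$, so it is also the unique maximizer on $\mathscr X$. By Lemma 3.1, this means $D$-optimality for $\rho=b/(m\lambda(d))$ and $D_s$-optimality in both models for $\rho=0$.

It remains to identify the equations for $z^*$. Write $w=w_p^*(z)$ and $\mu=\mu^*(z)$. For $\rho=0$, the equation $H(z)=0$ reads $z(1-w)=2$. For $\rho=b/(m\lambda(d))$, insert $kw_1^*(z)=1-w$ and $b=m\lambda(d)\rho$ into the left-hand side of (4.2). It becomes
$$m\lambda(d)\left(\frac zk(1-w)(k\mu+p\rho)-2(\rho+\mu)\right)=-\frac{m\lambda(d)\,z\,(\rho+\mu)}k\,H(z).$$
Hence (4.2) holds exactly for $z=z^*$. ∎

## References

de la Garza, A. (1954). *Spacing of information in polynomial regression*. Ann. Math. Statist., 25, 123–130.

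Dette, H., Liu, X. and Yue, R.-X. (2020). *Design admissibility and de la Garza phenomenon in multi-factor experiments*. arXiv:2003.09493.

Ford, I., Torsney, B. and Wu, C. F. J. (1992). *The use of a canonical form in the construction of locally optimal designs for non-linear problems*. J. Roy. Statist. Soc. Ser. B, 54, 569–583.

Huang, S.-H., Huang, M.-N. L. and Lin, C.-W. (2020). *Optimal designs for binary response models with multiple nonnegative variables*. J. Statist. Plann. Inference, 206, 75–83.

Khuri, A. I., Mukherjee, B., Sinha, B. K. and Ghosh, M. (2006). *Design issues for generalized linear models: a review*. Statist. Sci., 21, 376–399.

Liski, E. P., Mandal, N. K., Shah, K. R. and Sinha, B. K. (2002). *Topics in Optimal Design*. Springer, New York.

Russell, K. G., Woods, D. C., Lewis, S. M. and Eccleston, J. A. (2009). *D-optimal designs for Poisson regression models*. Statistica Sinica, 19, 721–730.

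Schmidt, D. and Schwabe, R. (2017). *Optimal design for multiple regression with information driven by the linear predictor*. Statistica Sinica, 27, 1371–1384.

Schmidt, M. and Schwabe, R. (2018). *Optimal designs for Poisson count data with Gamma block effects*. arXiv:1808.05412.

Yang, M. (2010). *On the de la Garza phenomenon*. Ann. Statist., 38, 2499–2524.
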